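# A short convergence proof for a class of augmented Lagrangian algorithms in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorems of Sachs and Sartenaer for an inexact augmented Lagrangian algorithm, applied to twice continuously differentiable equality constrained problems in Hilbert space. Every strong limit point at which the constraint derivative is surjective is a Karush-Kuhn-Tucker point. If the iterates converge and the Karush-Kuhn-Tucker operator is invertible at the limit, then the penalty parameter is eventually constant and the convergence is R-linear. Both results come from following one scalar, the product of the penalty parameter and the multiplier error. Neither compactness of the iterates nor Lipschitz continuity of second derivatives is needed. The results carry over to the version with adaptive discretization, provided that its discretization error bounds hold at the iterates.

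**Key words:** augmented Lagrangian methods, equality constraints, Hilbert space, penalty parameter, rate of convergence, discretization

## 1 Introduction

Let $X$ and $Y$ be real Hilbert spaces, and let $f:X\to\mathbb R$ and $c:X\to Y$ be twice continuously differentiable. We study the solution of

$$\text{minimize } f(x)\quad\text{subject to}\quad c(x)=0,\ x\in X, \tag{1.1}$$

by successive approximate minimizations of the augmented Lagrangian

$$\Phi(x,\lambda,\mu)=f(x)+\langle\lambda,c(x)\rangle+\frac1{2\mu}\|c(x)\|^2 .$$

In the method of Conn, Gould and Toint [5], developed further in [4], each iteration compares $\|c(x_k)\|$ with a tolerance $\eta_k$. It then either updates the multiplier $\lambda_k$ or reduces the penalty parameter $\mu_k$. Sachs and Sartenaer [10] extended the method to Hilbert space, and relaxed both the comparison and the update so as to accommodate discretization errors.

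Their main results are global convergence, a positive lower bound on $\mu_k$, and an R-linear rate [10, Theorems 4.3, 4.7 and 4.8], together with the discretized counterparts [10, Theorems 5.3 and 5.4]. The proofs follow [4]. The global result rests on a multiplier lemma, proved by estimating $\lambda_k$ on each block of iterations with constant $\mu_k$ and solving a pair of recurrences across the blocks. Later papers such as [3, 7] quote this lemma from the work of Conn, Gould and Toint. The lower bound on $\mu_k$ takes a perturbation lemma, a separate proof that $\lambda_k$ converges, and an induction on the exponents in the tolerances.

We replace these arguments by two observations on

$$p_k=\mu_k\|\lambda_k-\lambda_*\|,$$

where $\lambda_*$ is the least-squares multiplier at a limit point $x_*$ with $c'(x_*)$ surjective. Suppose that the penalty parameter is reduced infinitely often.

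- The tolerances $\eta_k$ are summable, and $p_k$ never grows by more than a constant times $\eta_k$. Hence $p_k$ converges. Each reduction multiplies it by a fixed $\tau<1$, so the limit is zero. This makes $x_*$ feasible.
- Suppose also that $x_k\to x_*$ and that the Karush-Kuhn-Tucker (KKT) operator is invertible there. Then a reduction contracts $p_k/\eta_k$, and a multiplier update resets it to $o(1)$. So $p_k/\eta_k\to0$ whatever the order of the steps, and this rules out further reductions.

The other ingredients are known. The least-squares multiplier estimate and the bound (4.1) come from [4, 5, 10]. The convergence facts for perturbed scalar recursions are classical [9, §2.2]. That feasibility hinges on $\mu_k\lambda_k\to0$ goes back to [5] and is emphasized in [1]. The use of a primal-dual error bound, with a term of order $\mu_k$ absorbed into the left-hand side, is taken from the local analyses of Fernández and Solodov [6], Birgin, Fernández and Martínez [2], and Kanzow and Steck [8]. The last is the closest to our §4.2, but it treats a different algorithm, with safeguarded multipliers and a penalty test that compares successive residuals. We have not found the two observations above in the literature.

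We fix notation in §2 and state the algorithm in §3. Section 4 contains the proofs, which use no result from the papers just cited. Section 5 treats the discretized algorithm, under error bounds at the iterates. The separate second-order result [10, Theorem 4.4] is neither used nor revisited.

## 2 The problem and notation

The following assumption is in force throughout.

**AS1:** $f$ and $c$ are of class $C^2$ in the Fréchet sense.

Let $\ell(x,\lambda)=f(x)+\langle\lambda,c(x)\rangle$. A pair $(x,\lambda)$ is a KKT pair for (1.1) if it is a zero of the $C^1$ map

$$F(x,\lambda)=\big(\nabla_x\ell(x,\lambda),\,c(x)\big).$$

Differentiation gives

$$\nabla_x\Phi(x,\lambda,\mu)=\nabla_x\ell\big(x,\lambda+c(x)/\mu\big). \tag{2.1}$$

If $c'(x_*)$ is surjective, then $c'(x_*)c'(x_*)^*$ has a bounded inverse, by the open mapping theorem. The maps

$$B(x)=\big(c'(x)c'(x)^*\big)^{-1}c'(x),\qquad \lambda(x)=-B(x)\nabla f(x)$$

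are therefore defined and $C^1$ near $x_*$. The vector $\lambda(x)$ is the least-squares multiplier. Since $B(x)c'(x)^*=I$,

$$y-\lambda(x)=B(x)\nabla_x\ell(x,y)\qquad\text{for all }y\in Y. \tag{2.2}$$

All limits are in norm.

## 3 Description of the algorithm

The algorithm is that of [10], whose exponents $\alpha_\eta,\beta_\eta$ we write as $\alpha,\beta$. We abbreviate

$$c_k=c(x_k),\qquad \bar\lambda_k=\lambda_k+c_k/\mu_k .$$

**Algorithm ALINF**

**Step 0 [Initialization].** Choose $\lambda_0\in Y$, constants $\mu_0,\tau,\alpha,\beta,\gamma_1\in(0,1)$ and $\gamma_2>1$. Put $\omega_0=\mu_0$, $\eta_0=\mu_0^\alpha$ and $k=0$.

**Step 1 [Inner iteration].** Compute $x_k\in X$ with
$$\|\nabla_x\Phi(x_k,\lambda_k,\mu_k)\|\le\omega_k. \tag{3.1}$$

**Step 2 [Termination].** Stop if this gradient and $c_k$ are within given final tolerances.

**Step 3 [Updates].** Perform one of the two steps below, increase $k$, and return to Step 1. Step 3a is permitted when $\|c_k\|<\gamma_2\eta_k$, and Step 3b is permitted when $\|c_k\|>\gamma_1\eta_k$.

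**Step 3a [Multiplier update].** Take any $\lambda_{k+1}$ with $\|\lambda_{k+1}-\bar\lambda_k\|\le\omega_k$, and put
$$\mu_{k+1}=\mu_k,\qquad \omega_{k+1}=\mu_k\omega_k,\qquad \eta_{k+1}=\mu_k^\beta\eta_k. \tag{3.2}$$

**Step 3b [Penalty reduction].** Keep $\lambda_{k+1}=\lambda_k$, and put
$$\mu_{k+1}=\tau\mu_k,\qquad \omega_{k+1}=\mu_{k+1},\qquad \eta_{k+1}=\mu_{k+1}^\alpha. \tag{3.3}$$

As in [10], we take the final tolerances to be zero and analyze infinite runs.

**Lemma 3.1** *We have $\omega_k\le\eta_k\le\mu_k^\alpha$ for all $k$, and $\sum_k\eta_k<\infty$.*

**Proof.** Suppose that iteration $k$ is preceded by $i$ penalty reductions, and that $j$ multiplier updates have been made since the last of them (since the start, if $i=0$). Then

$$\mu_k=\tau^i\mu_0,\qquad \omega_k=\mu_k^{1+j},\qquad \eta_k=\mu_k^{\alpha+\beta j}\le(\tau^\alpha)^i(\mu_0^\beta)^j .$$

The inequalities follow because $\mu_k,\alpha,\beta<1$. Different iterations have different pairs $(i,j)$, so $\sum_k\eta_k$ is bounded by a product of two convergent geometric series. □

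## 4 Convergence analysis for Algorithm ALINF

We consider a limit point $x_*$ of the iterates that satisfies the following condition.

**AS2:** $c'(x_*)$ is surjective.

Put $\lambda_*=\lambda(x_*)$ and $p_k=\mu_k\|\lambda_k-\lambda_*\|$. Since $c_k=\mu_k(\bar\lambda_k-\lambda_k)$, we have for every $k$

$$\|c_k\|\le p_k+\mu_k\|\bar\lambda_k-\lambda_*\|. \tag{4.1}$$

### 4.1 Global convergence

**Theorem 4.1** *Assume AS1. Let a subsequence $\{x_k\}_{k\in K}$ of the iterates of ALINF converge to a point $x_*$ satisfying AS2. Then:*

*(i) There are $\kappa_1,\kappa_2>0$ such that, for large $k\in K$,*
$$\begin{aligned}
\|\lambda(x_k)-\lambda_*\|&\le\kappa_2\|x_k-x_*\|,\\
\|\bar\lambda_k-\lambda_*\|&\le\kappa_1\omega_k+\kappa_2\|x_k-x_*\|,\\
\|c_k\|&\le\mu_k\big(\|\lambda_k-\lambda_*\|+\kappa_1\omega_k+\kappa_2\|x_k-x_*\|\big).
\end{aligned}$$

*(ii) $(x_*,\lambda_*)$ is a KKT pair, and $\bar\lambda_k$ and $\lambda(x_k)$ tend to $\lambda_*$ along $K$.*

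*(iii) $\nabla_x\Phi(x_k,\lambda_k,\mu_k)\to\nabla_x\ell(x_*,\lambda_*)=0$ along $K$.*

**Proof.** Near $x_*$, let $\kappa_1$ bound $\|B(x)\|$ and let $\kappa_2$ be a Lipschitz constant for $\lambda(x)$. This gives the first inequality in (i). By (2.1), (2.2) and (3.1), $\|\bar\lambda_k-\lambda(x_k)\|\le\kappa_1\omega_k$, which gives the second. The third then follows from (4.1).

As $\omega_k\to0$, both multiplier estimates tend to $\lambda_*$ along $K$. Passing to the limit in (2.1) and (3.1) gives (iii). It remains to prove that $c(x_*)=0$.

If Step 3b occurs only finitely often, then $\|c_k\|<\gamma_2\eta_k$ for large $k$, and we are done. Suppose that it occurs infinitely often. Step 3b gives $p_{k+1}=\tau p_k$, while Step 3a gives

$$p_{k+1}\le p_k+\mu_k\|\lambda_{k+1}-\lambda_k\|\le p_k+\mu_k\omega_k+\|c_k\|\le p_k+(1+\gamma_2)\eta_k .$$

Thus the nonnegative sequence $p_k+(1+\gamma_2)\sum_{l\ge k}\eta_l$, which is finite by Lemma 3.1, is nonincreasing. So $p_k$ has a finite limit $p$. Since $p_{k+1}=\tau p_k$ infinitely often, $p=\tau p$, that is, $p=0$. Now (4.1) shows that $c_k\to0$ along $K$. □

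### 4.2 Asymptotic convergence

We now add a nondegeneracy condition.

**AS3:** The KKT operator
$$F'(x_*,\lambda_*)=\begin{pmatrix}\nabla_{xx}\ell(x_*,\lambda_*)&c'(x_*)^*\\ c'(x_*)&0\end{pmatrix}$$
has a bounded inverse.

In [10] this condition is imposed at a given KKT pair $(x_*,\lambda_*)$. Its second row then implies AS2, and (2.2) gives $\lambda_*=\lambda(x_*)$. The next theorem therefore contains Theorems 4.7 and 4.8 of [10], without their Lipschitz assumption on $f''$ and $c''$.

**Theorem 4.2** *Assume AS1, and let the iterates of ALINF converge to a point $x_*$ satisfying AS2 and AS3. Then $\mu_k$ is eventually equal to a constant $\mu_{\min}\in(0,1)$, and*

$$\|x_k-x_*\|+\|\bar\lambda_k-\lambda_*\|+\|\lambda_k-\lambda_*\|=O\big(\mu_{\min}^{\beta k}\big).$$

*In particular, $\mu_k\ge\mu_{\min}$ for all $k$, and the three sequences converge R-linearly with R-factor at most $\mu_{\min}^\beta$.*

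**Proof.** Throughout, $k$ is large. By Theorem 4.1, $z_k=(x_k,\bar\lambda_k)$ tends to the zero $z_*=(x_*,\lambda_*)$ of $F$. Hence $F(z_k)=F'(z_*)(z_k-z_*)+o(\|z_k-z_*\|)$, and AS3 gives $\|z_k-z_*\|=O(\|F(z_k)\|)$. By (2.1), (3.1) and $\omega_k\le\eta_k$, there is thus a constant $M$ with

$$\|x_k-x_*\|+\|\bar\lambda_k-\lambda_*\|\le M(\eta_k+\|c_k\|). \tag{4.2}$$

In Step 3a we have $\|c_k\|<\gamma_2\eta_k$ and $\|\lambda_{k+1}-\bar\lambda_k\|\le\eta_k$. So there is a constant $L$ such that

$$\|x_k-x_*\|+\|\bar\lambda_k-\lambda_*\|+\|\lambda_{k+1}-\lambda_*\|\le L\eta_k\quad\text{whenever Step 3a is taken.} \tag{4.3}$$

Suppose that Step 3b occurs infinitely often, so that $\mu_k\to0$, and put $q_k=p_k/\eta_k$.

- In Step 3a, $p_{k+1}\le L\mu_k\eta_k$ by (4.3), and $\eta_{k+1}=\mu_k^\beta\eta_k$. Hence $q_{k+1}\le L\mu_k^{1-\beta}$.
- In Step 3b, $p_{k+1}=\tau p_k$, and $\eta_{k+1}=\tau^\alpha\mu_k^\alpha\ge\tau^\alpha\eta_k$ by Lemma 3.1. Hence $q_{k+1}\le\tau^{1-\alpha}q_k$.

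In either case $q_{k+1}\le\max\{\tau^{1-\alpha}q_k,\ L\mu_k^{1-\beta}\}$. Since $\tau^{1-\alpha}<1$ and $\mu_k^{1-\beta}\to0$, it follows that $q_k\to0$. Inserting (4.2) into (4.1) and dividing by $\eta_k$ gives

$$(1-M\mu_k)\frac{\|c_k\|}{\eta_k}\le q_k+M\mu_k\to0 .$$

So eventually $\|c_k\|\le\gamma_1\eta_k$, which forbids Step 3b. This is a contradiction.

Hence Step 3a is taken at every large $k$. Then $\mu_k=\mu_{\min}$ and $\eta_{k+1}=\mu_{\min}^\beta\eta_k$, and (4.3) is the asserted rate. □

Both proofs use the recurrences (3.2) and (3.3) from the start. They need the three conditions on the iterates, namely (3.1), the rule in Step 3 and the bound on $\|\lambda_{k+1}-\bar\lambda_k\|$, only for large $k$.

## 5 Approximation of optimization problems

Let $X_n\subseteq X$ and $Y_n\subseteq Y$ be increasing sequences of closed subspaces, with the inherited inner products. Let $f^n:X_n\to\mathbb R$ and $c^n:X_n\to Y_n$ be $C^2$ approximations of $f$ and $c$, with augmented Lagrangian $\Phi^n$. The discretized algorithm of [10] is as follows, again without termination.

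**Algorithm ALDISCR**

Choose positive null sequences $\{\epsilon_{c,n}\}$ and $\{\epsilon_{\Phi,n}\}$, a constant $\theta\in(0,1)$, a level $n_0$ and $\lambda_0\in Y_{n_0}$. Take $\mu_0,\tau,\alpha,\beta,\omega_0,\eta_0$ as in ALINF. For $k=0,1,\dots$, do the following.

**[Inner iteration].** Compute $x_k\in X_{n_k}$ with $\|\nabla_x\Phi^{n_k}(x_k,\lambda_k,\mu_k)\|\le\omega_k/2$.

**[Updates].** If $\|c^{n_k}(x_k)\|\le\eta_k$, put $\lambda_{k+1}=\lambda_k+c^{n_k}(x_k)/\mu_k$ and apply (3.2). Otherwise keep $\lambda_{k+1}=\lambda_k$ and apply (3.3).

**[Refinement].** Select $n_{k+1}\ge n_k$ with
$$\epsilon_{c,n_{k+1}}<\min\{\theta\eta_{k+1},\,\mu_{k+1}\omega_{k+1}\},\qquad \epsilon_{\Phi,n_{k+1}}\le\omega_{k+1}/2. \tag{5.1}$$

The two null sequences must bound the errors that are actually committed.

**AS4:** For all large $k$,
$$\|c^{n_k}(x_k)-c_k\|\le\epsilon_{c,n_k},\qquad \|\nabla_x\Phi^{n_k}(x_k,\lambda_k,\mu_k)-\nabla_x\Phi(x_k,\lambda_k,\mu_k)\|\le\epsilon_{\Phi,n_k}.$$

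This is the form in which Assumption AS7 of [10] is applied in Lemmas 5.1 and 5.2 of that paper. Its wording there is pointwise, and we return to the difference after the theorem.

**Theorem 5.1** *Assume AS1 and AS4. For all large $k$, iteration $k$ of ALDISCR is an iteration of ALINF with $\gamma_1=1-\theta$ and $\gamma_2=1+\theta$. Theorems 4.1 and 4.2 hold for ALDISCR, under their respective hypotheses on the iterates and on $x_*$.*

**Proof.** By AS4 and (5.1), the two gradients differ by at most $\omega_k/2$, so (3.1) holds. Also $\|c^{n_k}(x_k)-c_k\|<\min\{\theta\eta_k,\mu_k\omega_k\}$. If the multiplier is updated, this gives

$$\|c_k\|<(1+\theta)\eta_k,\qquad \|\lambda_{k+1}-\bar\lambda_k\|=\|c^{n_k}(x_k)-c_k\|/\mu_k\le\omega_k .$$

If the penalty parameter is reduced, it gives $\|c_k\|>(1-\theta)\eta_k$. The recurrences (3.2) and (3.3) are common to both algorithms, so the proofs of §4 apply. □

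If the bounds in AS4 and (5.1) hold at every level $n_k$, including $n_0$, the same proof shows that the entire run is a run of ALINF.

Pointwise convergence of the approximations cannot replace AS4. Take all spaces equal to $\mathbb R$, $f=f^n=0$, $c(x)=x$ and

$$c^n(x)=x\big(1-\varphi(n(x-1))\big),$$

where $\varphi$ is smooth, supported in $[1/2,2]$, and $\varphi(1)=1$. At each fixed $x$, both $c^n$ and its derivative agree with those of $c$ for large $n$. Yet ALDISCR admits the run $\lambda_k=0$, $x_k=1+1/n_k$. Since (5.1) forces $n_k\to\infty$, this run converges to the infeasible point $1$.

## 6 Conclusion

The convergence theory of ALINF reduces to the inequality (4.1) and two estimates for $p_k=\mu_k\|\lambda_k-\lambda_*\|$. If the penalty parameter tends to zero, summability of the tolerances gives $p_k=o(1)$, and hence feasibility of every limit point with surjective constraint derivative. If the iterates also converge and the KKT operator is invertible at the limit, then $p_k=o(\eta_k)$, so the penalty parameter cannot tend to zero after all. The linear rate is then that of $\eta_k$. The discretized algorithm inherits these conclusions when its error bounds hold at the iterates.
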